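# Pointwise General Identifiability with Arbitrary Surrogate Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of g-identifiability decides whether a collection of experiments determines a causal effect for every positive result those experiments might produce. When the answer is negative, it supplies one pair of indistinguishable models, and leaves open whether the effect is determined by the distributions actually in hand. We answer this pointwise question for arbitrary fixed finite domains, and for experiments that may have been run at only some treatment values. For all data generated by mechanisms bounded away from zero, an effect is identified if and only if an explicit list of interaction contrasts, computable from the data, vanishes. The largest contrast gives the width of the sharp bounds up to constant factors. We then show that each effect is identified at all such data, at none, or on a nonempty set of measure zero. A graphical algorithm decides which case holds, in polynomial time in the original g-identifiability setting. As a corollary, a thicket prevents identification at almost all compatible data, even when every variable is binary. The pointwise criterion and the almost-everywhere conclusion extend to conditional effects.

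## 1 INTRODUCTION

Empirical studies often seek the effect of an intervention that was never performed. The investigator has a causal diagram, together with distributions from observations and other experiments, and needs to know whether these determine the effect [Pearl, 1995].

One line of work answers this question from the diagram alone. Complete criteria are known for observational data [Tian and Pearl, 2002, Shpitser and Pearl, 2006, Huang and Valtorta, 2006] and for experiments on all subsets of a given set [Bareinboim and Pearl, 2012]. Lee et al. [2019] treated arbitrary collections of experiments, a problem called *g-identifiability* (gID). They showed that it fails exactly in the presence of a structure called a *thicket*. Lee and Shpitser [2020] recast the criterion through the nested factorization, and Kivva et al. [2022] gave a completeness proof for positive distributions. Conditional effects were treated by Lee et al. [2020] and Kivva et al. [2023]. More recently, Chen and Darwiche [2026] studied fixed values and prescribed domains, and Karvanen [2026] showed that counterexamples can be made faithful. If studies record only some of the variables, do-calculus is incomplete [Kivva et al., 2026]. Here, as in gID, all variables are recorded.

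A second line of work starts from the given distributions and bounds the effect by optimizing over the models that reproduce them [Balke and Pearl, 1997, Zhang et al., 2022, Duarte et al., 2024]. In general this is a nonconvex polynomial program, solved anew for each input.

Neither line gives a structural account of when the bounds collapse to a point. A negative answer from gID means that identification fails at *some* input, which may be far from the actual one. The gID setting also assumes that an experiment on $Z$ is available at *every* value of $Z$. Two examples show what is missed (see Appendix A.1).

**Example 1. (Two drugs)** Drugs $X_1,X_2$ act through biomarkers $W_1,W_2$ in the diagram
$$X_1\to W_1\to Y\leftarrow W_2\leftarrow X_2,\qquad X_1\leftrightarrow W_1\leftrightarrow W_2\leftrightarrow X_2 .$$
Each drug has been tested separately, and $P_{x_1,x_2}(y)$ is not g-identifiable. For mechanisms bounded away from zero, the two trials nevertheless determine it exactly when $P(y\mid w_1,w_2)$ is additive in $w_1$ and $w_2$. This can be read from either trial. If the edge $W_1\leftrightarrow Y$ is added, no such data determine the effect. The thicket criterion does not distinguish the two diagrams. □

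**Example 2. (A missing arm)** Let $X\to W\to Y$, $W\leftarrow Z\to Y$ and $X\leftrightarrow W$, with $Z$ binary. We have observational data and the single arm $do(x,Z=0)$. Under the same condition on mechanisms, $P_x(y)$ is determined exactly when $P(y\mid w,Z=1)$ does not depend on $w$. Adding the arm $do(x,Z=1)$ determines it always, although other values of $X$ were never tested. □

Our contributions are as follows.

1. We give a necessary and sufficient condition for identification at given data, and determine the width of the sharp bounds up to constant factors (Sec. 3).
2. We refine the two verdicts of gID into three, and give a sound and complete algorithm for them. This strengthens Theorems 1 and 3 of Lee et al. [2019]: failure at some input becomes failure at almost every input, and we decide when it holds at every input whose mechanisms are bounded away from zero (Sec. 4).

Several ingredients come from earlier work. We use the c-factors of Tian and Pearl [2002], with coordinates analogous to those of Evans and Richardson [2019] for the nested Markov model. Cancellation of parities along a spanning tree underlies the hedge and thicket constructions. Joint perturbations of mechanisms were used by Evans [2018], near the uniform distribution, to find the dimension of the observational model. The step taken here is an exact perturbation formula, valid for all interventions at once and around every model whose mechanisms are bounded away from zero.

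## 2 PRELIMINARIES

Let $\mathcal G$ be an acyclic graph with directed and bidirected edges on a set $V$ of $n$ variables. Each $i\in V$ has a fixed finite domain $\mathfrak X_i$ with at least two values. We write $\mathfrak X_B$ for the product domain of $B\subseteq V$, and $v_B$ for the restriction of $v\in\mathfrak X_V$.

The set $pa(B)=\bigcup_{i\in B}pa(i)$ may intersect $B$. The *roots* of $B$ form the set $R(B)=B\setminus pa(B)$. Thus $Pa(B)=B\cup pa(B)$ is the disjoint union of $R(B)$ and $pa(B)$. A nonempty set is *connected* if the bidirected edges within it connect it. The maximal connected subsets of $B$ are its *c-components*, and they form the partition $\mathcal C(B)$.

A *model* $M$ has independent latent variables $U_e$, one for each bidirected edge, with unrestricted domains. It also has mechanisms $p_i(v_i\mid v_{pa(i)},u_i)$, where $u_i$ collects the latents adjacent to $i$. This is a semi-Markovian structural causal model with its private noise integrated out. We call $M$ *$\delta$-noisy* if all $p_i\ge\delta$, and *noisy* if it is $\delta$-noisy for some $\delta>0$. With finite latents of full support, this just says that $P(v,u)>0$.

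The *c-factors* of $M$ are
$$Q^M[B](v)=\mathbb E\prod_{i\in B}p_i(v_i\mid v_{pa(i)},U_i)=P_{v_{V\setminus B}}(v_B).$$
It will be useful to keep their algebraic properties while dropping all inequalities.

**Definition 1** (System). A system is a family $Q=(Q[B])_{B\subseteq V}$ of real functions on $\mathfrak X_V$ such that

- (S1) $Q[\emptyset]=1$, and $Q[B]$ depends only on $v_{Pa(B)}$;
- (S2) $Q[B]=\prod_{C\in\mathcal C(B)}Q[C]$;
- (S3) $\sum_{v_r}Q[B]=Q[B\setminus\{r\}]$ for every $r\in R(B)$.

Every $Q^M$ is a system. The model with uniform mechanisms gives the *uniform system*, $Q[B]=1/|\mathfrak X_B|$.

**Definition 2** (Reachability). A *move* deletes from a set either one of its roots or one of its c-components. We say that $C$ is *reachable* from $B$, written $B\rightsquigarrow C$, if a possibly empty sequence of moves leads from $B$ to $C$.

These are the operations of the classical identification algorithms, and the term follows Richardson et al. [2023]. Reachability is transitive, and
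$$B\rightsquigarrow C\ \text{ and }\ C\subseteq B'\subseteq B\quad\Longrightarrow\quad B'\rightsquigarrow C. \tag{1}$$
To see this, intersect each set in the sequence with $B'$. A deleted root that lies in $B'$ is a root of the intersection. A deleted c-component becomes a union of c-components of the intersection. By (1), $B\rightsquigarrow C$ can be tested by making any moves that delete no vertex of $C$, until none remains.

## 3 POINTWISE G-IDENTIFIABILITY

An *arm* is an assignment $z$ to a set $Z\subseteq V$. The empty assignment is the observational regime. A *design* $\mathbb A$ is any set of arms. It is *full* if, for some collection $\mathbb Z$, it consists of all assignments to all $Z\in\mathbb Z$. Full designs are the gID setting.

The *data* of a system $Q$ are the numbers $Q[V\setminus Z](v)$ for $z\in\mathbb A$ and $v_Z=z$. For a model, these are the distributions $P_z$. By *positive data* we mean strictly positive data of some model, and by *noisy data* the data of some noisy model. Almost all positive data are noisy (Lemma 8).

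Fix disjoint sets $X$ and $Y\neq\emptyset$. Let $D$ consist of $Y$ and its ancestors in $\mathcal G\setminus X$, so that $R(D)\subseteq Y$ and $Pa(D)\subseteq D\cup X$. For a real function $f$ of $w_{X\cup Y}$, define
$$\varphi_f(Q)=\sum_{w\in\mathfrak X_{D\cup X}}f(w)\,Q[D](w).$$
For a model this equals $\sum_{x,y}f(x,y)P_x(y)$. It covers single probabilities $P_x(y)$, expectations and average treatment effects.

**Definition 3** (Pointwise identifiability). The *width* $\operatorname{wid}_f(d)$ is the diameter of the set $\{\varphi_f(Q^M): M\text{ has data }d\}$. The query is *identified at $d$* if its width is zero.

The competing models in this definition need not be noisy.

### GROVES AND EVERGREENS

**Definition 4** (Visibility). A connected set $C$ is *visible at $v$* if some arm $z$ satisfies $V\setminus Z\rightsquigarrow C$ and agrees with $v$ on $Z\cap pa(C)$. Otherwise $C$ is *hidden at $v$*.

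Visibility depends on $v$ only through $v_{pa(C)\setminus C}$. For a full design it does not depend on $v$ at all.

**Lemma 1.** *Let $C\subseteq C'\subseteq D$, with $C,C'$ connected and $D\rightsquigarrow C$. If $C'$ is visible at $v$, then so is $C$.*

*Proof.* By (1), $C'\rightsquigarrow C$. Since $pa(C)\subseteq pa(C')$, the arm that witnesses $C'$ also witnesses $C$. □

**Definition 5** (Grove, evergreen). A *grove at $v$* is a nonempty union $B$ of pairwise disjoint connected sets, each reachable from $D$ and hidden at $v$. It is an *evergreen* if $R(B)\subseteq Y$.

Call $v,v'\in\mathfrak X_V$ *opposed* if they differ in every coordinate. For such a pair, put
$$g_i^{v,v'}(w)=(\mathbf 1[w_i=v_i]-\mathbf 1[w_i=v_i'])\,\mathbf 1[w_{pa(i)}=v_{pa(i)}],\qquad g_B^{v,v'}=\prod_{i\in B}g_i^{v,v'}.$$
A vertex of $B$ that is not a root is forced to its value in $v$ by the factor of one of its children. Hence
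$$g_B^{v,v'}(w)=\mathbf 1[w_{pa(B)}=v_{pa(B)}]\prod_{r\in R(B)}(\mathbf 1[w_r=v_r]-\mathbf 1[w_r=v'_r]). \tag{2}$$

**Definition 6** (Contrast). For a grove $B$ at $v$ and any $v'$ opposed to $v$, the *contrast* is
$$\Delta_B^{v,v'}(Q)=\sum_{w\in\mathfrak X_{D\cup X}}f(w)\,g_B^{v,v'}(w)\,Q[D\setminus B](w).$$
Let $\Gamma_f(Q)$ be the largest absolute value of a contrast, or $0$ if there is no grove.

To interpret this, consider the query $P_x(y)$ and let $v$ agree with $(x,y)$. Intervene on $X\cup B$, and take the probability that the remaining variables of $Y\cup pa(B)$ agree with $v$. The contrast is the mixed difference of this probability in the values assigned to $R(B)\setminus Y$. It is therefore an additive interaction. For an evergreen no difference is taken, and the contrast is itself a probability.

### 3.1 CONSTRUCTING MODELS WITH PRESCRIBED DATA

Let $\mathcal L_B$ be the space of functions of $w_{Pa(B)}$ that sum to zero over $w_r$ for each $r\in R(B)$. Zero-sum vectors are spanned by differences of point masses. Taking tensor products and using (2), we obtain the following spanning property.

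(P) Fix a value of $pa(B)$. The elements of $\mathcal L_B$ supported on that value are spanned by the functions $g_B^{v,v'}$ whose $v_{pa(B)}$ equals that value.

Let $\mathcal L=\bigoplus_C\mathcal L_C$, the sum being over connected sets. Choose a basis of each $\mathcal L_C$ among the $g_C^{v,v'}$. For $k\in\mathcal L$, let $\|k\|$ be its largest absolute coefficient in these bases.

Let $\Pi_C=\prod_{r\in R(C)}(I-\operatorname{avg}_r)$, where $\operatorname{avg}_r$ averages over the coordinate $r$. This operator projects functions of $w_{Pa(C)}$ onto $\mathcal L_C$. Define $\theta(Q)\in\mathcal L$ by $\theta_C(Q)=\Pi_CQ[C]$. Expanding $\Pi_C$ and using (S3) gives
$$Q[C]=\theta_C(Q)-\sum_{\emptyset\ne T\subseteq R(C)}\frac{(-1)^{|T|}}{|\mathfrak X_T|}\,Q[C\setminus T]. \tag{3}$$
Together, (S2) and (3) compute $Q[B](v)$ recursively from the values $\theta_C(Q)(v)$ with $B\rightsquigarrow C$.

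For $k\in\mathcal L$, define the *shift*
$$(\tau_kQ)[B]=\sum_{\mathcal F}\Big(\prod_{C\in\mathcal F}k_C\Big)\,Q\big[B\setminus\textstyle\bigcup\mathcal F\big]. \tag{4}$$
Here $\mathcal F$ ranges over all families of pairwise disjoint connected subsets of $B$, including the empty family. This is the classical rule for how moments change when cumulants are translated.

**Lemma 2.**

*(a) Shifts map systems to systems, and $\tau_k\tau_{k'}=\tau_{k+k'}$.*

*(b) The map $\theta$ is a bijection from systems to $\mathcal L$, with polynomial inverse.*

*(c) For systems $Q,Q'$ there is a unique $k=k(Q,Q')$ with $Q'=\tau_kQ$. It is polynomial in $(Q,Q')$.*

*Proof.* The composition law follows by expanding $\prod_{C\in\mathcal F}(k_C+k'_C)$. For (a), it therefore suffices to consider a shift with one nonzero component $k_C$. Such a shift adds $k_CQ[B\setminus C]$ to $Q[B]$ when $C\subseteq B$, and changes nothing otherwise.

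Property (S1) is immediate. For the other two, we may assume $C\subseteq B$. Then $C$ lies in one c-component $S$ of $B$, and $Q[B\setminus C]=Q[S\setminus C]\,Q[B\setminus S]$. This gives (S2).

For (S3), let $r\in R(B)$. If $r\in C$, then $r\in R(C)$ and $Q[B\setminus C]$ does not involve $v_r$. The added term sums to zero, as required because $C\not\subseteq B\setminus\{r\}$. If $r\notin C$, then $k_C$ does not involve $v_r$. The added term sums to $k_CQ[B\setminus(C\cup\{r\})]$, again as required.

The recursion (S2), (3) shows that $\theta$ is injective. By (4),
$$\theta_C(\tau_kQ)=k_C+\big(\text{a polynomial in }Q\text{ and the }k_{C'}\text{ with }C'\subsetneq C\big). \tag{5}$$
Solving in order of increasing $|C|$ shows that each element of $\mathcal L$ equals $\theta(\tau_kQ)$ for exactly one $k$. This $k$ is polynomial in that element and in $Q$. Parts (b) and (c) follow. □

The next lemma shows that small shifts are realized by actual models.

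**Lemma 3.** *For every $\delta\in(0,1)$ there is $\rho>0$ such that, if $M$ is $\delta$-noisy and $\|k\|\le\rho$, then $\tau_kQ^M$ is the system of a $(\delta/2)$-noisy model with the same observed domains.*

*Proof.* First suppose that $k$ has the single component $k_C=t\,g_C^{v,v'}$, with $|t|\le1$ small. Choose a bidirected spanning tree of $C$. Append a fresh independent uniform sign to the latent variable of each tree edge. For $i\in C$, let $\sigma_i$ be the product of the signs on the tree edges at $i$. Choose reals $a_i$ with $|a_i|=|t|^{1/|C|}$ and $\prod_{i\in C}a_i=t$. Set
$$p_i'=p_i+a_i\sigma_i\,g_i^{v,v'}\quad(i\in C),\qquad p_i'=p_i\quad(i\notin C).$$
Each $p_i'$ sums to one and differs from $p_i$ by at most $|t|^{1/n}$. By independence of the signs,
$$\mathbb E\prod_{i\in B}p_i'=\sum_{T\subseteq B\cap C}\mathbb E\Big[\prod_{i\in T}\sigma_i\Big]\Big(\prod_{i\in T}a_i\Big)\,g_T^{v,v'}\,Q^M[B\setminus T].$$
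The expectation of the signs is $0$ if some tree edge has exactly one endpoint in $T$, and is $1$ otherwise. Only $T=\emptyset$ and $T=C$ can contribute. The new system is thus exactly $\tau_kQ^M$.

For general $k$, perform this construction once for each basis element and use Lemma 2(a). With $\ell=\dim\mathcal L$ and $\rho=(\delta/(2\ell))^n$, the total change in each mechanism is at most $\delta/2$ at every stage. □

We now determine what the data reveal. Since visibility of $C$ does not depend on $v_C$, each element of $\mathcal L_C$ splits within $\mathcal L_C$ into a part supported where $C$ is visible and a part supported where it is hidden. This gives $\mathcal L=\mathcal L^{\rm vis}\oplus\mathcal L^{\rm hid}$. Let $\eta(Q)$ be the visible part of $\theta(Q)$.

**Lemma 4.** *Systems with the same $\eta$ have the same data. Conversely, for systems with strictly positive data, $Q[C](v)$ is a fixed rational function of the data whenever $C$ is visible at $v$, and so is $\eta(Q)$.*

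*Proof.* Fix an arm $z$ and restrict all functions to assignments with $v_Z=z$. Every connected set reachable from $V\setminus Z$ is visible at these assignments. The recursion (S2), (3) therefore computes $Q[V\setminus Z]$ from $\eta(Q)$.

The converse is the usual c-factor computation, which uses only (S1)–(S3). Suppose $B\subseteq V\setminus Z$ and the restricted $Q[B]$ is known and positive. We show that this persists after a move. For deletion of a root, use (S3).

Otherwise, let $K$ be the union of the remaining c-components. Order $B$ topologically as $b_1,b_2,\dots$, and put $B_j=\{b_1,\dots,b_j\}$. Each $Q[B_j]$ is obtained by deleting roots, so it is known and positive. Also $Q[B_j]=Q[B_j\cap K]\,Q[B_j\setminus K]$, so both factors are nonzero. Telescoping gives
$$Q[K]=\prod_{j:\,b_j\in K}\frac{Q[B_j]}{Q[B_{j-1}]}>0.$$

Thus the restricted $Q[C]$ is known whenever $V\setminus Z\rightsquigarrow C$. By (S1), only agreement with $z$ on $Z\cap pa(C)$ matters. Finally, $\Pi_C$ acts only on coordinates in $C$, so the visible values of $Q[C]$ determine those of $\theta_C(Q)$. □

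For positive data $d$, we may thus write $\eta(d)$. Let $Q^d$ be the system with visible part $\eta(d)$ and hidden part zero. It has data $d$, and it is computed from $d$ by the formulas above. It need not be the system of a model.

Let $H$ be the space of all $h\in\mathcal L^{\rm hid}$ such that $h_C=0$ unless $D\rightsquigarrow C$. These shifts describe all the ambiguity in $Q[D]$.

**Lemma 5.** *Let $Q$ be a system with strictly positive data.*

*(a) For each $h\in H$ there is a system $Q'$ with the same data and with $Q'[D]=(\tau_hQ)[D]$. It is polynomial in $(Q,h)$, and equals $Q$ when $h=0$.*

*(b) For each system $Q'$ with the same data there is $h\in H$ with $Q'[D]=(\tau_hQ)[D]$. It is polynomial in $(Q,Q')$.*

*Proof.* Let $h\in H$, and let $C'\subseteq D$ be visible at $v$. By Lemma 1, $h_C(v)=0$ for all connected $C\subseteq C'$. Hence $(\tau_hQ)[C'](v)=Q[C'](v)$. Applying $\Pi_{C'}$ gives
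$$\theta_{C'}(\tau_hQ)(v)=\theta_{C'}(Q)(v)\quad\text{whenever }C'\subseteq D\text{ is visible at }v. \tag{6}$$

(a) Using Lemma 2(b), let $Q'$ have the visible part of $\theta(Q)$ and the hidden part of $\theta(\tau_hQ)$. By Lemma 4 it has the data of $Q$. By (6), $\theta_C(Q')=\theta_C(\tau_hQ)$ for all connected $C\subseteq D$. The recursion gives $Q'[D]=(\tau_hQ)[D]$.

(b) Define $h_C$ for the connected sets reachable from $D$ in order of increasing size, and set all other components to zero. Let $h^{<C}$ retain only the components indexed by proper subsets of $C$. By induction, $h^{<C}\in H$. Put
$$h_C=\theta_C(Q')-\theta_C(\tau_{h^{<C}}Q).$$
Where $C$ is visible, both terms equal $\theta_C(Q)$, by Lemma 4 and (6). Thus $h\in H$. By (5), $\theta_C(\tau_hQ)=\theta_C(Q')$ whenever $D\rightsquigarrow C$. The recursion again gives the claim. □

### 3.2 A NECESSARY AND SUFFICIENT CONDITION

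For $s>0$, let
$$N_s(Q)=\max_{h\in H,\ \|h\|\le s}|\varphi_f(\tau_hQ)-\varphi_f(Q)|.$$

**Lemma 6.** *For every $s>0$ there are $\alpha_s,\beta_s>0$, independent of $f$ and $Q$, such that $\alpha_s\Gamma_f(Q)\le N_s(Q)\le\beta_s\Gamma_f(Q)$.*

*Proof.* Put $\psi_B=f\,Q[D\setminus B]$ for $B\subseteq D$, and use the standard inner product of functions on $\mathfrak X_{D\cup X}$. The contrasts are $\langle\psi_B,g_B^{v,v'}\rangle$. By (4),
$$\varphi_f(\tau_hQ)-\varphi_f(Q)=\sum_{\mathcal F\ne\emptyset}\Big\langle\psi_{\bigcup\mathcal F},\ \prod_{C\in\mathcal F}h_C\Big\rangle, \tag{7}$$
where $\mathcal F$ ranges over families of disjoint connected sets reachable from $D$.

Now regard $\psi=(\psi_B)$ as an arbitrary array of functions. These expressions define $\Gamma_f$ and $N_s$ as seminorms of $\psi$. Two seminorms on a finite-dimensional space are equivalent if they have the same kernel, so it suffices to compare kernels.

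We have $N_s=0$ exactly when the polynomial (7) vanishes on $H$. Scaling the components $h_C$ independently shows that this holds exactly when each summand vanishes on $H$. Fix $\mathcal F$ and let $B=\bigcup\mathcal F$. We claim that
$$\operatorname{span}\Big\{\prod_{C\in\mathcal F}h_C:h\in H\Big\}=\operatorname{span}\big\{g_B^{v,v'}:\text{every }C\in\mathcal F\text{ is hidden at }v\big\}.$$

For one inclusion, write $g_B^{v,v'}=\prod_{C\in\mathcal F}g_C^{v,v'}$. By (2), each factor is supported where its set $C$ is hidden.

For the other, consider $\prod_Ch_C$. A root $r$ of $B$ occurs only in the factor whose set contains $r$, and is a root of that set. So the product lies in $\mathcal L_B$. It is supported where every $C\in\mathcal F$ is hidden, which is a condition on the value of $pa(B)$ alone. Property (P) proves the claim.

Thus $N_s=0$ exactly when all contrasts vanish. □

**Theorem 1** (Pointwise criterion). *There are constants $c>0$ and, for each $\delta\in(0,1)$, $c_\delta>0$, depending otherwise only on $\mathcal G$, the domains, $\mathbb A$, $X$ and $Y$, with the following property. Let $M$ have positive data $d$, and let $Q$ be either $Q^d$ or $Q^M$. Then*
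$$\operatorname{wid}_f(d)\le c\,\Gamma_f(Q).$$
*If $M$ is $\delta$-noisy, then also*
$$\operatorname{wid}_f(d)\ge c_\delta\,\Gamma_f(Q),$$
*even if only noisy models compete.*

*In particular, a query is identified at noisy data $d$ if and only if every contrast of $Q^d$ vanishes. Its value is then $\varphi_f(Q^d)$.*

*Proof.* Systems of models have entries in $[0,1]$. Since $Q^d$ is polynomial in $\eta(Q^M)$, its entries are bounded by a constant as well.

(Upper bound) Let $M'$ be any model with data $d$. Apply Lemma 5(b) to $Q$ and $Q^{M'}$. The resulting $h$ is polynomial in bounded arguments, so $\|h\|\le s$ for a constant $s$. Therefore
$$|\varphi_f(Q^{M'})-\varphi_f(Q)|\le N_s(Q)\le\beta_s\Gamma_f(Q).$$
This gives the upper bound, and also the stated value when the contrasts vanish.

(Lower bound for $Q^M$) For $h\in H$, let $Q'$ be given by Lemma 5(a) at $Q^M$. The vector $k(Q^M,Q')$ is polynomial in $(Q^M,h)$ and vanishes at $h=0$. Polynomials are uniformly continuous on bounded sets. Hence there is $s(\delta)>0$ such that $\|h\|\le s(\delta)$ implies $\|k(Q^M,Q')\|\le\rho$, with $\rho$ as in Lemma 3.

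For each such $h$, the system $Q'$ therefore belongs to a noisy model. That model has data $d$ and query value $\varphi_f(\tau_hQ^M)$. Consequently
$$\operatorname{wid}_f(d)\ge N_{s(\delta)}(Q^M)\ge\alpha_{s(\delta)}\Gamma_f(Q^M).$$

(Lower bound for $Q^d$) Let $h\in H$ with $\|h\|\le1$. Lemma 5(a) at $Q^d$ gives a system $Q'$ with data $d$, with entries bounded by a constant, and with $\varphi_f(Q')=\varphi_f(\tau_hQ^d)$. By Lemma 5(b) at $Q^M$, both $\varphi_f(Q')$ and $\varphi_f(Q^d)$ lie within $N_{s'}(Q^M)$ of $\varphi_f(Q^M)$, for a constant $s'$. Thus
$$\alpha_1\Gamma_f(Q^d)\le N_1(Q^d)\le2N_{s'}(Q^M)\le2\beta_{s'}\Gamma_f(Q^M),$$
and the preceding case applies. □

The test $\Gamma_f(Q^d)=0$ involves no search over models. Its necessity can fail at data that are positive but not noisy (Appendix A.1).

## 4 A COMPLETE ALGORITHM FOR THE THREE CASES

We now take $f$ to be the indicator of fixed values $(x,y)$, so the query is $P_x(y)$. Let $\Omega$ be the set of $v\in\mathfrak X_V$ that agree with $(x,y)$. Algorithm 1 uses the diagram and the design to decide how often Theorem 1 yields identification. For a full design, a single $v\in\Omega$ suffices, and Line 2 is the known c-component criterion for gID [Lee and Shpitser, 2020, Kivva et al., 2022].

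**Algorithm 1**

```
1: function CLASSIFY(x, y, G, A)
2:   if every c-component of D is visible at every v in Ω
       then return ALWAYS
3:   if PRUNE(v) ≠ ∅ for some v in Ω then return NEVER
4:   return RARELY

5: function PRUNE(v)
6:   B ← D
7:   while B has a root outside Y or a c-component visible at v
       do delete that root or c-component from B
8:   return B
```

**Lemma 7.** *The output of* PRUNE$(v)$ *contains every evergreen at $v$. If nonempty, it is itself an evergreen at $v$.*

*Proof.* Suppose the current set $B$ contains an evergreen $K$. A root of $B$ that lies in $K$ is a root of $K$, so it belongs to $Y$. A c-component of $B$ that meets $K$ contains one of the hidden reachable sets composing $K$, so it is hidden by Lemma 1. Thus no step deletes a vertex of $K$.

Every step is a move, so the c-components of the output are reachable from $D$. At termination they are all hidden at $v$, and all roots lie in $Y$. □

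By Lemma 4, $\eta$ is injective on positive data. We call a set of positive data *null* if its image has Lebesgue measure zero in $\mathcal L^{\rm vis}$.

**Lemma 8.** *The image of the noisy data is a nonempty open subset of $\mathcal L^{\rm vis}$. The positive data that are not noisy form a null set.*

*Proof.* Call the image $E$. By Lemmas 2 and 3, the vectors $\theta(Q^M)$ of noisy models form a nonempty open subset of $\mathcal L$. Its projection $E$ is open. Mixing each mechanism with a small amount of uniform noise shows that the image of all positive data lies in the closure of $E$.

To see that $E$ is semialgebraic, we use the cardinality argument of Rosset et al. [2018]. The finite vector $Q^M$ is the expectation over $U_e$ of a bounded vector-valued function. By Carathéodory's theorem, the law of $U_e$ can be replaced by a law on a bounded number of its values without changing $Q^M$. Do this for each edge in turn. The model remains noisy.

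Hence $E$ is a polynomial image of a semialgebraic set, and is semialgebraic by the Tarski–Seidenberg theorem. Its boundary is semialgebraic with empty interior, and so has measure zero. □

**Theorem 2** (Soundness and completeness). *For every diagram, choice of finite domains, design and pair $(x,y)$,* CLASSIFY *returns*

1. ALWAYS *if and only if $P_x(y)$ is identified at all positive data;*
2. NEVER *if and only if $P_x(y)$ is identified at no noisy data;*
3. RARELY *if and only if the noisy data at which $P_x(y)$ is identified form a nonempty null set.*

*In the second case, the width is at least $c_\delta\delta^n$ at the data of every $\delta$-noisy model.*

*Proof.* The three behaviors are mutually exclusive by Lemma 8. It suffices to show that each output implies the corresponding behavior.

(Case: ALWAYS) With $X$ and $Y$ fixed at $x$ and $y$,
$$P_x(y)=\sum_{v_{D\setminus Y}}\prod_{S\in\mathcal C(D)}Q[S](v).$$
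Every factor is determined by the data, by Lemma 4.

(Case: NEVER) By Lemma 7 there is an evergreen $B$ at some $v\in\Omega$. Choose $v'$ opposed to $v$. Since $R(B)\subseteq Y$, formula (2) shows that $f\,g_B^{v,v'}$ is nonnegative and equals $1$ at $v$. For a $\delta$-noisy model,
$$\Delta_B^{v,v'}(Q^M)\ge Q^M[D\setminus B](v)\ge\delta^n.$$
Theorem 1 gives the claim.

(Case: RARELY) We first show that all contrasts of the uniform system vanish. Let $B$ be a grove at any $v$. If $v$ disagrees with $(x,y)$ somewhere on $pa(B)$, then $f\,g_B^{v,v'}=0$. Otherwise $B$ is also a grove at an element of $\Omega$ that agrees with $v$ on $pa(B)$. By Lemma 7 it is not an evergreen, so it has a root $r\notin Y$. Neither $f$ nor the uniform system depends on $w_r$, and summing over $w_r$ gives zero. Thus the effect is identified at the uniform data.

Next, since Line 2 failed, some $S\in\mathcal C(D)$ is hidden at some $v\in\Omega$. It is a grove at $v$. Choose $v'$ opposed to $v$, and consider the mechanisms
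$$p_i=1/|\mathfrak X_i|+t\,g_i^{v,v'}\qquad(i\in V).$$
They define a noisy model for small $t$. Its contrast $\Delta_S^{v,v'}$ is a polynomial in $t$, in which $t^{|D\setminus S|}$ has coefficient
$$\sum_wf(w)\,g_D^{v,v'}(w)=1.$$
Indeed, $R(D)\subseteq Y$, so only $w=v_{D\cup X}$ contributes. The contrast is therefore nonzero for some small $t$, and identification fails at the corresponding data.

By Theorem 1, some contrast of $Q^d$ is then a nonzero polynomial in $\eta(d)$. All noisy data at which the effect is identified lie in its zero set, which is null. □

We can now strengthen the thicket theorem. We use only the following consequence of Definition 6 of Lee et al. [2019]. A thicket for $P_x(y)$ provides a connected set $T\subseteq D$. For each $Z\in\mathbb Z$ disjoint from $T$, it also provides a connected set $F_Z$ with
$$T\subseteq F_Z\subseteq V\setminus Z,\qquad F_Z\cap X\ne\emptyset,\qquad R(F_Z)\subseteq T.$$

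**Corollary 1** (Thickets). *If there is a thicket for $P_x(y)$ with respect to $\mathbb Z$, then for all finite domains and all values $x,y$, the positive data at which $P_x(y)$ is identified form a null set.*

*Proof.* Let $S\in\mathcal C(D)$ contain $T$. Suppose $V\setminus Z\rightsquigarrow S$ for some $Z\in\mathbb Z$. Then $Z$ is disjoint from $T$, and (1) gives $S\cup F_Z\rightsquigarrow S$. But $S\cup F_Z$ is connected, strictly contains $S$, and has all its roots in $S$. Every move therefore deletes a vertex of $S$, a contradiction. So $S$ is hidden. Apply Theorem 2 and Lemma 8. □

**Corollary 2** (Complexity). *For a full design given by $m\ge1$ sets,* CLASSIFY *can be run in time $O(mn^4)$. For designs listed arm by arm, deciding* ALWAYS *is coNP-complete and deciding* NEVER *is NP-complete, even with binary variables and no bidirected edges.*

*Proof.* A reachability test makes at most $n$ moves, each found in time $O(n^2)$. The c-components encountered by PRUNE form a laminar family, so there are fewer than $2n$ distinct ones. Testing each once against every experiment gives the first claim.

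For general designs, an assignment $v$ certifies the answer NEVER, or the failure of Line 2. For hardness, take a DNF formula in $Z_1,\dots,Z_q$ whose terms are consistent. Use the graph with edges $Z_j\to Y$ and the query $P(Y=1)$. Include the arm $do(Y=0)$, which makes each $\{Z_j\}$ visible. For each term, include the arm that sets its literals to true.

The set $\{Y\}$ is visible at $v$ exactly when $v$ satisfies the formula, and otherwise it is an evergreen. The output is thus ALWAYS for a tautology and NEVER for any other formula. □

Finally, consider a conditional effect $P_x(y\mid o)$, where $O$ is disjoint from $X\cup Y$. It is identified at $d$ if it has the same value in all models with data $d$ in which it is defined.

Here we form $D$ and the contrasts using the outcome set $Y\cup O$. Let $f_1$ and $f_0$ be the indicators of $(x,y,o)$ and $(x,o)$. Let $\lambda_j(d)$ be the vector listing $\varphi_{f_j}(Q^d)$ and all contrasts of $Q^d$ for $f_j$.

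Call $S,S'\in\mathcal C(D)$ *linked* if $Pa(S)\cap Pa(S')\not\subseteq X\cup O$. Let $D^+$ be the union of the c-components that meet $Y$ or are joined to such a component by a chain of links. This reduction goes back to Tian [2004]. The next theorem gives pointwise and almost-everywhere forms of the completeness results for conditional gID.

**Theorem 3** (Conditional effects).

*(a) For any design, $P_x(y\mid o)$ is identified at noisy data $d$ if and only if $\lambda_1(d)=t\lambda_0(d)$ for some scalar $t$. Its value is then $t$.*

*(b) For a full design, it is identified at all positive data if every c-component of $D^+$ is visible. Otherwise it is identified only on a null set.*

The proof is in Appendix A.2.

## 5 CONCLUSIONS

We characterized when given observational and experimental distributions determine a causal effect. At noisy data, the obstructions are exactly the contrasts of groves, and the largest contrast gives the order of the sharp bounds. A thicket makes identification exceptional, and an evergreen rules it out at all noisy data. For full designs, both conditions are decidable in polynomial time.

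Three limitations remain. The constants in Theorem 1 depend on the diagram and domains, and we have not optimized them. The list of contrasts can be exponentially long, as can the input tables. On the null set of positive data that are not noisy, vanishing of the contrasts is sufficient for identification but not necessary.

## A SUPPLEMENTARY MATERIAL

### A.1 DERIVATIONS

**Example 1.** Here $D=\{W_1,W_2,Y\}$. The set $\{Y\}$ is visible from either trial, and $\{W_j\}$ is visible from the trial on $X_j$. The greedy test for $\{W_1,W_2\}$ stops at $\{X_2,W_1,W_2\}$ in the first trial and at $\{X_1,W_1,W_2\}$ in the second. So $\{W_1,W_2\}$ is the only grove. Apart from those that vanish identically, its contrasts are
$$P(y\mid w_1,w_2)-P(y\mid w_1',w_2)-P(y\mid w_1,w_2')+P(y\mid w_1',w_2').$$
They all vanish exactly under additivity. After $W_1\leftrightarrow Y$ is added, each $V\setminus\{X_j\}$ is connected with sole root $Y$. Then $D$ is connected and hidden, so it is an evergreen.

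**Example 2.** Here $D=\{Z,W,Y\}$, and its c-components are singletons. The sets $\{Z\}$ and $\{Y\}$ are visible from the observational data. For $v\in\Omega$, the set $\{W\}$ is hidden exactly when $v_Z=1$. Its contrasts there are
$$P(Z=1)\,\big(P(y\mid w,Z=1)-P(y\mid w',Z=1)\big).$$
With the second arm, $\{W\}$ is visible throughout $\Omega$.

**Positivity of the data is not enough.** Take binary variables with $Z\to X\to Y$ and $X\leftrightarrow Y$, and observational data only. The set $\{Y\}$ is an evergreen for $P_{X=0}(Y=1)$.

Let $Z$ and the latent $U$ be independent fair bits. Set $X=0$ if $U\ne Z$, and let $X$ be a fresh fair bit otherwise. Set $Y=U$ if $X=0$, and let $Y$ be a fresh fair bit otherwise. The observed distribution is positive, and
$$P(X=0,Y=1\mid Z=0)=P(X=0,Y=0\mid Z=1)=\tfrac12 .$$
Every model satisfies the standard instrumental bound $P_{X=0}(y)\ge P(X=0,y\mid z)$. These data therefore force $P_{X=0}(Y=1)=\tfrac12$. So "noisy" cannot be replaced by "positive" in the lower bound of Theorem 1 or in the second case of Theorem 2.

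### A.2 CONDITIONAL EFFECTS

*Proof of Theorem 3.* (a) The conditional effect is identified with value $t$ exactly when $\varphi_{f_1-tf_0}$ is zero in every model with data $d$. Models with $P_x(o)=0$ satisfy this equation automatically. By Theorem 1 and linearity in $f$, the condition is $\lambda_1(d)=t\lambda_0(d)$.

Moreover, $\lambda_0(d)\ne0$ at noisy data, since otherwise Theorem 1 would give $P_x(o)=0$ in a noisy model. So the condition says that all $2\times2$ minors of the matrix $(\lambda_0,\lambda_1)$ vanish. These minors are polynomials in $\eta(d)$.

(b) The factors $Q[D^+]$ and $Q[D\setminus D^+]$ share no variable outside $X\cup O$, and the second does not involve $Y$. Its sum therefore cancels from the conditional probability, leaving
$$P_x(y\mid o)=\frac{\sum_{v_{D^+\setminus(Y\cup O)}}Q[D^+]}{\sum_{v_{D^+\setminus O}}Q[D^+]}.$$
If all c-components of $D^+$ are visible, Lemma 4 gives identification.

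Now suppose that $S\in\mathcal C(D^+)$ is hidden, and that the effect is identified on a set that is not null. By Lemma 8, the minors vanish on a set of positive measure, and hence identically. So the effect is identified at all noisy data. A full design is invariant under relabeling values, so the same holds for $P_x(y'\mid o)$ for every $y'$. We derive a contradiction in three steps.

*Step 1: a ratio that does not depend on the hidden factor.* For a function $F$ on $\mathfrak X_{D\cup X}$, let $\langle F\rangle_{y'}$ be its average over $D\setminus(Y\cup O)$, with $(x,y',o)$ fixed. For $k=(k_C)_{C\in\mathcal C(D)}$ with $k_C\in\mathcal L_C$, put
$$a_{y'}(k)=\Big\langle\prod_{C\in\mathcal C(D)}(1+k_C)\Big\rangle_{y'},\qquad b(k)=\sum_{y'}a_{y'}(k).$$
Shift the uniform system by the components $k_C/|\mathfrak X_C|$. For small $k$, Lemma 3 gives a noisy model, in which $P_x(y'\mid o)=a_{y'}/b$.

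A change in $k_S$ is a shift in $H$. By Lemmas 5(a), 2(c) and 3, the resulting $Q[D]$ is realized by a noisy model with unchanged data, provided the change is small. Thus $a_{y'}/b$ is independent of $k_S$ near zero, and hence as a rational function.

*Step 2: factorization.* Fix opposed $v,v'$ with $v$ agreeing with $(x,y,o)$. Substitute $k_C=t_Cg_C^{v,v'}$. The coefficient of $\prod_Ct_C$ in $a_y$ is $\langle g_D^{v,v'}\rangle_y$, which is positive because $R(D)\subseteq Y\cup O$. So $a_y$ involves $k_S$, and by Step 1 so does $b$.

Let $\pi$ be an irreducible factor of $b$ involving $k_S$. Since $b(0)\neq0$, we may normalize it so that $\pi(0)=1$. Step 1 gives
$$a_{y'}\cdot(b|_{k_S=0})=b\cdot(a_{y'}|_{k_S=0}).$$
The polynomial $b|_{k_S=0}$ is nonzero and does not involve $k_S$. Hence $\pi$ divides every $a_{y'}$.

Let $B$ be the union of the c-components whose variables occur in $\pi$, and let $B'=D\setminus B$. Then $S\subseteq B$. Each $a_{y'}$ has degree at most one in each block $k_C$, so $a_{y'}/\pi$ involves only blocks in $B'$. Since $a_{y'}(0)=1$, setting either group of blocks to zero identifies the two factors:
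$$\pi=\Big\langle\prod_{C\in\mathcal C(B)}(1+k_C)\Big\rangle_{y'},\qquad \frac{a_{y'}}{\pi}=\Big\langle\prod_{C\in\mathcal C(B')}(1+k_C)\Big\rangle_{y'}.$$
Compare the terms of degree one in every block. For every opposed pair $\bar v,\bar v'$, we obtain
$$\langle g_B^{\bar v,\bar v'}g_{B'}^{v,v'}\rangle_{y'}=\langle g_B^{\bar v,\bar v'}\rangle_{y'}\,\langle g_{B'}^{v,v'}\rangle_{y'}, \tag{8}$$
where $g_\emptyset=1$. The first factor on the right does not depend on $y'$, because $\pi$ does not.

*Step 3: graphical consequences.* Take $(\bar v,\bar v')=(v,v')$ and $y'=y$. The left side of (8) is positive, so both factors on the right are nonzero. By (2), all roots of $B$ and of $B'$ lie in $Y\cup O$.

If $j\in Y\cap Pa(B)$, then changing $y_j$ to $v'_j$ either makes $\langle g_B^{v,v'}\rangle_y$ zero or reverses its sign. This contradicts independence of $y'$. Hence $Pa(B)\cap Y=\emptyset$.

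Suppose $j\in Pa(B)\cap Pa(B')$ lies outside $X\cup O$. Then $j\notin Y$, so $j$ is a root of neither set, and $j\in pa(B)\cap pa(B')$. Obtain $(\bar v,\bar v')$ from $(v,v')$ by exchanging their $j$th coordinates. The left side of (8) becomes zero, since the two functions require different values of $j$. At $y'=y$ the right side is positive, since $\bar v$ still agrees with $(x,y,o)$ and all roots lie in $Y\cup O$. This is impossible.

Thus $B$ avoids $Y$, and no c-component in $B$ is linked to one in $B'$. It follows that $B\cap D^+=\emptyset$, contradicting $S\subseteq B\cap D^+$. □
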